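# Exact Sequential Pattern Sampling in Expected Time Near-Linear in the Data and Quadratic in the Pattern Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop, Diop, Giacometti, Li and Soulet showed how to draw a pattern from a dataset of itemset sequences proportionally to its frequency times a norm-based utility. Their method is exact, but both its preprocessing time and its number of rejections can be exponential. In this paper, we remove both exponential factors. For a dataset of total norm $\|\mathcal S\|$ and any nonnegative norm-based utility that vanishes above norm $M$, we draw one exactly distributed pattern with $O(\|\mathcal S\|M^2\log\|\mathcal S\|)$ expected arithmetic operations, preprocessing included. No assumption is made on the sequences. A variant makes the cost of each draw logarithmic in the number of sequences, and is exact unless its preprocessing fails, which happens with arbitrarily small probability. We also approximate the number of distinct subsequences of norm at most $M$ with the same dependence on the data and on $M$, and we extend the sampler to every fixed power $q$ of the frequency, with $\|\mathcal S\|^q$ in place of $\|\mathcal S\|$.

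**Keywords:** Pattern Sampling, Sequential Data, Exact Simulation, Approximate Counting

## 1. Introduction

Sequential pattern mining [1] usually returns more patterns than an analyst can read. Pattern sampling [2, 3] returns a few of them at random, with probabilities proportional to an interestingness measure. Diop et al. [4] brought this approach to sequences of itemsets. Their measure is the frequency times a utility that depends on the number of items in the pattern, called its norm.

Their algorithm, NUSSampling, counts the distinct subsequences of each sequence by inclusion–exclusion [4, Theorem 1]. It then picks a sequence and a norm, and draws occurrences until it finds a first occurrence. The counting bound is

$$O(|\mathcal S|\cdot L\cdot T\cdot M^2\cdot 2^P).$$

Here $L$ bounds the number of itemsets in a sequence, $T$ their cardinality and $M$ the norm of a pattern. The parameter $P$ bounds the number of maximal intersections of an itemset with its predecessors. Each draw then takes $\mu$ attempts on average.

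Both $2^P$ and $\mu$ can be exponential. The sequence $\langle a_1\dots a_p(a_1\dots a_p)\rangle$ has $P=p$. For $n$ copies of one item and a utility supported on norm $M$, we have $\mu=\binom nM$. A better counting formula is unlikely to solve the problem, since exact counting is #P-hard when $M$ is unbounded (Section 5.1). We therefore sample exactly without ever knowing the exact counts.

Let $\|\mathcal S\|$ be the total norm of the dataset and $N$ the largest norm of a sequence. Utilities are nonnegative and vanish above $M$, and time means the expected number of arithmetic operations. Our contributions are the following.

- **Exact sampling (Theorem 2).** One exactly distributed pattern can be drawn in time $O(\|\mathcal S\|M^2\log\|\mathcal S\|)$. Since $\|\mathcal S\|\le|\mathcal S|LT$, the factor $2^P$ becomes a logarithm and $\mu$ disappears. Taking $M=N$ covers utilities without a norm constraint.
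- **Repeated draws (Theorem 3).** A preprocessing in time $O(\|\mathcal S\|M^2\log(\|\mathcal S\|/\delta))$ succeeds with probability at least $1-\delta$. If it does, all later draws are exact and independent, and each takes time $O(\log|\mathcal S|+NM^2\log N)$.
- **Counting (Theorem 1).** The numbers of distinct subsequences of a sequence $s$, for all prefixes and all norms up to $M$, can be estimated within $1\pm\varepsilon$ with probability $1-\delta$ in time $O(\|s\|M^2\varepsilon^{-2}\log(\|s\|/\delta))$.
- **Powers of the frequency (Theorem 4).** For a fixed integer $q$, exact sampling according to the $q$th power of the frequency times the utility takes time $O(\|\mathcal S\|^qM^2\log\|\mathcal S\|)$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents and analyzes the procedure. Section 5 discusses limits and extensions, and Section 6 concludes.

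## 2. Related Work

### 2.1. Multi-step pattern sampling

The two-step procedure of Boley et al. [3] draws a record proportionally to the total utility of its patterns, and then a pattern within that record. For sequences, the weight of a record involves its number of distinct subsequences. Egho et al. [5] gave an inclusion–exclusion formula for this number and an approximate variant. Diop et al. [4] refined the formula by norm. The reservoir sampler of [6] extends the approach to streams and still relies on the weights of the records. Table 1 compares our bounds with those of [4].

**Table 1.** Sampling from sequences of itemsets (constant factors omitted)

| Method | Preprocessing | One draw | Exactness |
|---|---|---|---|
| NUSSampling [4] | $\lvert\mathcal S\rvert LTM^2\,2^P$ | $\mu$ attempts | always |
| Theorem 2 | none | $\lVert\mathcal S\rVert M^2\log\lVert\mathcal S\rVert$ | always |
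| Theorem 3 | $\lVert\mathcal S\rVert M^2\log(\lVert\mathcal S\rVert/\delta)$ | $\log\lvert\mathcal S\rvert+NM^2\log N$ | if the preprocessing succeeds |

### 2.2. Approximate counting and exact simulation

Write a pattern item by item, sorting each itemset and flagging its first item. The subsequences of $s$ of norm $r$ then become the words of length $r$ of a nondeterministic automaton with $\|s\|+1$ states. Polynomial-time approximate counting and almost uniform sampling therefore follow from Arenas et al. [7]. The best published bounds that we know for general automata, due to Meel and de Colnet [8] and to Vatsa and Eiers [9], are quadratic in the word length and cubic in the number of states. Automata with symbolic letters are treated in [10], and general conversions from approximate to exact sampling in [11]. Our contribution is to combine a near-linear dependence on the data with zero error.

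We borrow three ideas:

- Karp, Luby and Madras [12] estimate a union by keeping one canonical copy of each element.
- Meel, Vinodchandran and Chakraborty [13] maintain a sample of a growing union by deleting, resampling and lowering the sampling rate.
- The ensemble rejection sampler of Deligiannidis, Doucet and Rubenthaler [14] draws a path through a random pool, and corrects its law with a bound computed without the selected points.

That one extra point per level costs a factor $1+O(1/K)$, for pools of size $K$, appears in both [14] and [9]. The general cost guarantee of [14] assumes weights bounded above and below. For subsequences, suitable proposals have to be learned, and exactness has to survive errors in this learning.

## 3. Problem Statement

### 3.1. Basic definitions

A *sequence* $s=\langle X_1\dots X_n\rangle$ is a list of nonempty finite sets of items. Its *size* is $|s|=n$ and its *norm* is $\|s\|=\sum_i|X_i|$. Its prefix of size $i$ is $s^i$. We write $\langle Y_1\dots Y_m\rangle\sqsubseteq s$ if there are indices $j_1<\dots<j_m$ with $Y_a\subseteq X_{j_a}$ for all $a$. Let $\Phi_r(s)$ be the number of distinct $t\sqsubseteq s$ of norm $r$, and let $\Phi(s)=\sum_{r\ge0}\Phi_r(s)$.

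A *dataset* $\mathcal S$ is a multiset of nonempty sequences, whose copies are treated as different members. We put $\|\mathcal S\|=\sum_{s\in\mathcal S}\|s\|$ and $N=\max_{s\in\mathcal S}\|s\|$, and assume $N\ge2$. The frequency $\mathit{freq}(t)$ is the number of members $s$ with $t\sqsubseteq s$.

### 3.2. Sampling problem and cost model

A *norm-based utility* is given by a function $f:\mathbb N\to\mathbb Q_{\ge0}$. We assume that $f(\ell)=0$ for $\ell>M$, where $1\le M\le N$. The problem is to draw a pattern with law

$$\pi(t)=\frac{\mathit{freq}(t)f(\|t\|)}{Z},\qquad Z=\sum_{s\in\mathcal S}\sum_{\ell=0}^M f(\ell)\Phi_\ell(s),$$

where $Z>0$ by assumption.

As in [4], arithmetic operations have unit cost. So do rounding to a power of two, drawing a uniform integer and flipping a coin of rational bias. A Poisson variable of rational mean $\lambda$ can then be drawn exactly in expected time $O(1+\lambda)$ [15]. Items are numbered so that they can index an array. All our numbers are rationals whose length is polynomial in the input size and the number of operations performed.

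## 4. Two-Step Random Procedure Without Exact Weights

### 4.1. Overview of the algorithm

The first step builds, for each sequence $s$, a *guide* $g_s$ that probably approximates its subsequence counts within a constant factor. It chooses a sequence and a norm from these guides. The second step draws a subsequence through a random *pool*. It then deletes the points it used and tests whether the rest of the pool is *safe*. These notions are defined in Sections 4.2 and 4.4.

**Algorithm 1** PoolSampling$(\mathcal S,f)$

1. Set $K=\lceil864M\ln(16\|\mathcal S\|^3)\rceil$.
2. For every $s\in\mathcal S$, build $g_s$ with Algorithm 2. Restart if a call aborts.
3. Draw a pair $(s,\ell)$, with $0\le\ell\le\min(M,\|s\|)$, proportionally to $f(\ell)g_s(|s|,\ell)$.
4. Run Algorithm 3 on $(s,g_s,\ell,K)$. Restart if it rejects, and otherwise let $t$ be its output.
5. Generate a fresh pool for every other member of $\mathcal S$. Return $t$ if all these pools are safe, and restart otherwise.

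We will see that the accuracy of the guides affects only the running time.

### 4.2. Estimating the number of distinct subsequences

Fix $s=\langle X_1\dots X_n\rangle$ and a positive integer $K$. We decompose a subsequence by matching its itemsets as far to the right as possible.

**Definition 1 (States and arcs).** A *state* is a pair $v=(i,r)$ with $0\le i\le n$ and $0\le r\le\min(M,\|s^i\|)$. Its *level* is $r$, and we put $F(v)=\Phi_r(s^i)\ge1$.

An *arc* of level $r\in[1..M]$ is a triple $e=(r,j,Y)$ such that $\emptyset\ne Y\subseteq X_j$ and $e^-=(j-1,r-|Y|)$ is a state. It belongs to $A(i,r)$ if $j$ is the last index at most $i$ with $Y\subseteq X_j$. Let $B(i,r)\subseteq A(i,r)$ be the set of arcs of level $r$ with $j=i$.

There are at most $nM$ states of positive level. A *path* from $v_0$ is a list of arcs $e_1,\dots,e_m$ such that $e_a\in A(v_{a-1})$, where $v_a=e_a^-$, and $v_m$ has level $0$.

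**Property 1 (Path decomposition).** Reading the itemsets of a path backwards gives a bijection between the paths from $(i,r)$ and the subsequences of $s^i$ of norm $r$. In particular, at every state of positive level,

$$F(v)=\sum_{e\in A(v)}F(e^-).\tag{1}$$

*Proof.* Let $t$ consist of $t'$ followed by $Y$. Then $t\sqsubseteq s^i$ if and only if there is a last $j\le i$ with $Y\subseteq X_j$, and $t'\sqsubseteq s^{j-1}$. Indeed, any embedding of $t$ remains valid when $Y$ is moved to position $j$. The claim follows by induction on $r$. □

**Example 1.** Let $s=\langle(ab)(bc)(ab)\rangle$. The arcs of $A(3,2)$ carry $a$, $b$ and $(ab)$ at position 3, and $c$ and $(bc)$ at position 2. Hence $F(3,2)=3+3+1+2+1=10$.

The sum (1) can have exponentially many terms. The part indexed by $B(v)$ is easy: for a function $h$ on states, the quantity

$$b_h(i,r)=\sum_{e\in B(i,r)}h(e^-)=\sum_{k\ge1}\binom{|X_i|}{k}h(i-1,r-k)$$

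takes time $O(|X_i|)$ to compute. Here and below, terms that refer to non-states are omitted.

**Definition 2 (Guide).** A *guide* is a function $g$ from states to $\{1,2,4,\dots\}$ that equals $1$ on level $0$ and is nondecreasing in $i$. It is *accurate* if $F/8\le g\le3F$. It is *admissible* if $b_g\le24g$ on all positive levels.

By (1), an accurate guide satisfies

$$\sum_{e\in A(v)}g(e^-)\le3F(v)\le24g(v),\tag{2}$$

so it is admissible. Unlike accuracy, admissibility is easy to check.

**Definition 3 (Pool).** A *pool* $\Pi$ consists of one Poisson process of rate $1$ on $[0,\infty)$ for each arc, all independent. Given a guide $g$, a point $(e,z)$ of the pool is *active* at $v$ if $e\in A(v)$ and $z\le Kg(e^-)/g(v)$. We set $H_\Pi=1$ on level $0$, and on the other levels

$$H_\Pi(v)=\frac1K\sum_{(e,z)\text{ active at }v}H_\Pi(e^-).\tag{3}$$

Our estimate of $F$ is $\hat F=gH_\Pi$. We generate only the points that are active somewhere, by the following *sweep*.

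Fix a level $r$ and a function $h\ge0$ on the lower levels. Let $\theta_i$ be nondecreasing powers of two. At position $i$, the sweep holds the points with $e\in A(i,r)$ and $z\le Kh(e^-)/\theta_i$. In place of $z$, a point stores its *limit*, the largest power of two $\theta$ with $z\le Kh(e^-)/\theta$. The list is updated from $i-1$ to $i$ as follows.

- Delete the points whose itemset is contained in $X_i$, and those whose limit is below $\theta_i$.
- For each $k$, add a Poisson number of points, of mean $K\binom{|X_i|}{k}h(i-1,r-k)/\theta_i$. Each gets an independent uniform $k$-subset of $X_i$, and the limit $2^a\theta_i$ with probability $2^{-a-1}$ for $a\ge0$.

This simulates the pool exactly. The new arcs are those of $B(i,r)$, their processes are independent of the past, and a point that is discarded or not generated is never needed later. After marking the items of $X_i$, the update costs $O(|X_i|)$, plus $O(|X_i|)$ for each old or new point.

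**Property 2 (Cost of a level).** Given $g$ up to level $r$ and $H_\Pi$ below it, the active lists and the values of $H_\Pi$ on level $r$ can be computed in expected time $O(K\|s\|)$ if $g$ is accurate up to level $r$. The expected time is $O(nK\|s\|)$ if $g$ is admissible on level $r$.

*Proof.* Sweep with $h=g$ and $\theta_i=g(i,r)$. The expected length of the list at $v=(i,r)$ is $K\sum_{e\in A(v)}g(e^-)/g(v)$. In the first case, this is at most $24K$ by (2). In the second, it is at most $K\sum_{j\le i}b_g(j,r)/g(i,r)\le24nK$, because $g$ is nondecreasing. □

### 4.3. Step 1: Building the guides

We build the guide level by level. An auxiliary pool $\Xi$ sets the guide on each level, so that this choice is independent of the points of $\Pi$ on that level. Once $\hat F$ is known below the level of $v$, define

$$C_v(\theta)=\bigl|\{(e,z)\in\Xi:\ e\in A(v),\ z\le K\hat F(e^-)/\theta\}\bigr|.$$

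**Algorithm 2** BuildGuide$(s,K)$

Take independent pools $\Pi$ and $\Xi$, and set $g=\hat F=1$ on level $0$. For $r=1,\dots,M$:

1. For the states $v=(i,r)$ in increasing order of $i$, let $g(v)$ be the least power of two $\theta\ge\max\{1,g(i-1,r),b_{\hat F}(v)\}$ such that $C_v(\theta)\le2K$.
2. Abort if $g$ is not admissible on level $r$.
3. Compute $H_\Pi$ and $\hat F=gH_\Pi$ on level $r$.

Return $g$ and $\hat F$.

Line 1 is a sweep of $\Xi$ with $h=\hat F$. At $v$, we first update the list using the least power of two that meets the stated lower bound. If more than $2K$ points remain, we raise the threshold to twice the $(2K+1)$th largest limit, found by linear-time selection, and filter the list. The old list has at most $2K$ points, and at most $K$ are added in expectation. Thus line 1 always takes expected time $O(K\|s\|)$.

The next property shows that the errors of the $M$ levels accumulate like a martingale. This is why $K$ need only be about $M$.

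**Property 3 (Concentration).** Let $0<\varepsilon\le1/2$, $0<\delta<1$ and $K\ge216M\varepsilon^{-2}\ln(4nM/\delta)$. Suppose that either

- (a) $g$ is a fixed accurate guide and $\Pi$ is a fresh pool, or
- (b) $g$ and $\Pi$ are those of Algorithm 2.

Then, with probability at least $1-\delta$, the guide is accurate and $|gH_\Pi-F|\le\varepsilon F$ at all states. In case (b), no abort occurs on this event. If also $\delta\le1/n$, Algorithm 2 takes expected time $O(KM\|s\|)$.

*Proof.* In case (b), define all quantities as if line 2 were absent. Since accurate guides are admissible, that line has no effect on the stated event.

Put $R=gH_\Pi/F$. Let $\mathcal F_r$ be the $\sigma$-field generated by $\Pi$ below level $r$ and, in case (b), by $\Xi$ up to level $r$. Let $E_r\in\mathcal F_r$ be the event that $g$ is accurate up to level $r$ and $|R-1|\le\varepsilon$ below level $r$.

*The guide in case (b).* Condition on both pools below level $r$, and suppose that $|R-1|\le\varepsilon$ there. For $v$ on level $r$, the variable $C_v(\theta)$ is Poisson with mean $KG(v)/\theta$, where

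$$G(v)=\sum_{e\in A(v)}\hat F(e^-)\in[F(v)/2,\ 3F(v)/2].$$

Let $\theta^+(v)$ be the least power of two that is at least $3F(v)/2$. Then $C_v(\theta^+(v))$ has mean at most $K$, and $C_v(F(v)/8)$ has mean at least $4K$. By the Chernoff bounds,

$$C_v(\theta^+(v))\le2K<C_v(F(v)/8)\tag{4}$$

fails with probability at most $2e^{-K/3}$.

Suppose that (4) holds on the whole level. Since $C_v$ is nonincreasing, $g(v)>F(v)/8$. Moreover, $\theta^+$ is nondecreasing in $i$, and $\theta^+(v)\ge\max\{1,b_{\hat F}(v)\}$ because $b_{\hat F}(v)\le G(v)$. Induction on $i$ gives $g(v)\le\theta^+(v)<3F(v)$.

Hence the probability that some level has an inaccurate guide, although $|R-1|\le\varepsilon$ below it, is at most $2nMe^{-K/3}\le\delta/2$.

*The error at one state.* Let $v$ have level $r\ge1$. Given $\mathcal F_r$, we have $R(v)=\sum_{e\in A(v)}y_en_e$, where the $n_e$ are independent Poisson variables with means $\lambda_e=Kg(e^-)/g(v)$, and

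$$y_e=\frac1K\cdot\frac{g(v)}{F(v)}\cdot\frac{F(e^-)}{g(e^-)}\cdot R(e^-).$$

The conditional mean of $R(v)$ is therefore

$$\bar R(v)=\sum_{e\in A(v)}\frac{F(e^-)}{F(v)}R(e^-).$$

Put $D(v)=R(v)-\bar R(v)$ and $D^*(v)=D(v)\mathbf 1_{E_r}$. On $E_r$ we have $0\le y_e\le36/K$ and $\bar R(v)\le3/2$, so $\sum_e\lambda_ey_e^2\le54/K$. Recall that $\exp(x)-1-x\le x^2$ for $|x|\le1$. For $|\tau|\le K/36$, it follows that

$$\ln\mathbb E[\exp(\tau D^*(v))\mid\mathcal F_r]=\mathbf 1_{E_r}\sum_e\lambda_e\bigl(\exp(\tau y_e)-1-\tau y_e\bigr)\le\frac{54\tau^2}{K}.\tag{5}$$

*Propagation of errors.* By (1), there is a random walk that, at each state $w$ of positive level, follows $e\in A(w)$ to $e^-$ with probability $F(e^-)/F(w)$. Let $\nu(v,w)$ be the probability that the walk started at $v$ visits $w$, with $\nu(v,v)=1$. These numbers are deterministic. Since $R=\bar R+D$ on positive levels and $R=1$ on level $0$,

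$$R(v)-1=\sum_w\nu(v,w)D(w),\tag{6}$$

where $w$ ranges over the states of positive level.

Let $\Delta(v)=\sum_w\nu(v,w)D^*(w)$, and let $\Delta_r$ be the contribution of level $r$ to this sum. The walk visits each level at most once, so the coefficients in $\Delta_r$ sum to at most $1$. Convexity and (5) give

$$\mathbb E[\exp(\tau\Delta_r)\mid\mathcal F_r]\le\exp(54\tau^2/K).$$

No independence between the states of a level is needed here. As $\Delta_r$ is $\mathcal F_{r+1}$-measurable, we obtain $\mathbb E\exp(\tau\Delta(v))\le\exp(54M\tau^2/K)$. Markov's inequality with $\tau=\pm\varepsilon K/(108M)$ yields

$$\Pr(|\Delta(v)|>\varepsilon)\le2\exp\Bigl(-\frac{\varepsilon^2K}{216M}\Bigr)\le\frac{\delta}{2nM}.$$

Thus, with probability at least $1-\delta$, we have $|\Delta|\le\varepsilon$ everywhere and the guide failure described above does not occur. On this event we argue by induction on $r$. If $|R-1|\le\varepsilon$ below level $r$, then $E_1,\dots,E_r$ hold. So $D=D^*$ up to level $r$, and (6) gives $|R-1|=|\Delta|\le\varepsilon$ on level $r$.

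*Running time.* We have shown that each $E_r$ has probability at least $1-\delta$. Line 3 is reached only with an admissible guide. By Property 2, applied conditionally on $\mathcal F_r$, level $r$ takes expected time $O((1+n\delta)K\|s\|)$. □

**Theorem 1 (Subsequence numbers).** Let $s$ be a nonempty sequence and $0<\varepsilon,\delta\le1/2$. In expected time $O(\|s\|M^2\varepsilon^{-2}\log(\|s\|/\delta))$, one can obtain, with probability at least $1-\delta$, estimates within a factor $1\pm\varepsilon$ of all the numbers $\Phi_r(s^i)$ with $r\le M$ and $i\le|s|$.

*Proof.* Replace $M$ by $\min(M,\|s\|)$ and $\delta$ by $\delta/n$. Apply Property 3(b) with the least permitted $K$. Pairs that are not states have count zero. □

### 4.4. Step 2: Subsequence sampling with deletion

A path drawn through a pool is slightly biased, because its own points contribute to the normalizing value. We remove this bias by testing the pool without these points.

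**Definition 4 (Safe pool).** Given $g$ and $K$, a pool $\Pi$ is *safe* if $1/6\le H_\Pi(v)\le12$ at every state. Let $\sigma(s,g)$ be the probability that a fresh pool is safe.

If $g$ is accurate and $|gH_\Pi-F|\le F/2$, then $\Pi$ is safe. So Property 3(a), with $\varepsilon=1/2$, gives

$$\sigma(s,g)\ge1-\delta\quad\text{if $g$ is accurate and }K\ge864M\ln(4nM/\delta).\tag{7}$$

**Property 4 (Stability).** Let $K\ge864M$ and let $g$ be any guide. If $\Pi'$ is obtained from a safe pool $\Pi$ by adding at most one point per level, then $H_{\Pi'}\le24$ at every state.

*Proof.* Let $\kappa=1+72/K$. We show by induction that $H_{\Pi'}\le\kappa^rH_\Pi$ on level $r$. This is clear for $r=0$. For $r\ge1$, the sum (3) gains at most one term. Using $H_\Pi\le12$ and then $H_\Pi(v)\ge1/6$, we get

$$H_{\Pi'}(v)\le\kappa^{r-1}\bigl(H_\Pi(v)+12/K\bigr)\le\kappa^rH_\Pi(v).$$

Finally, $\kappa^M\le\exp(1/12)<2$. □

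**Algorithm 3** DrawSubsequence$(s,g,\ell,K)$

1. Generate a fresh pool $\Pi$, storing its active lists, and compute $H_\Pi$.
2. Set $v=(n,\ell)$ and $t=\langle\rangle$. Continue with probability $\min\{1,H_\Pi(v)/24\}$, and reject otherwise.
3. While $v$ has positive level, choose a point $(e,z)$ active at $v$ with probability $H_\Pi(e^-)/(KH_\Pi(v))$. Prepend its itemset to $t$ and set $v=e^-$.
4. Delete the chosen points from all lists and recompute (3). Return $t$ if the remaining pool is safe, and reject otherwise.

We use the following case of the multivariate Mecke formula [16, Chapter 4]. Let $\Pi$ be a Poisson process, and let $J_1,\dots,J_m$ be disjoint sets of finite intensities $\lambda_1,\dots,\lambda_m$. For every nonnegative measurable function $\psi$,

$$\mathbb E\sum_{x_1\in\Pi\cap J_1}\cdots\sum_{x_m\in\Pi\cap J_m}\psi(\Pi\setminus\{x_1,\dots,x_m\})=\lambda_1\cdots\lambda_m\,\mathbb E\,\psi(\Pi).\tag{8}$$

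**Property 5 (Uniformity).** Let $K\ge864M$, let $g$ be any guide, accurate or not, and let $(n,\ell)$ be a state. Algorithm 3 returns each subsequence of $s$ of norm $\ell$ with probability exactly

$$\frac{\sigma(s,g)}{24\,g(n,\ell)},$$

and it returns no other pattern.

*Proof.* By Property 1, only such subsequences can be returned, and each has a unique path. Fix one, with arcs $e_1,\dots,e_m$ and states $v_0=(n,\ell),v_1,\dots,v_m$. Put $\lambda_a=Kg(v_a)/g(v_{a-1})$ and $J_a=\{e_a\}\times[0,\lambda_a]$. These sets lie on different levels.

Given $\Pi$, consider points $x_a\in\Pi\cap J_a$ for $a=1,\dots,m$. Their existence makes every $H_\Pi(v_a)$ positive. The probabilities in line 3 telescope, so the algorithm chooses these points and returns with probability

$$\min\Bigl\{1,\frac{H_\Pi(v_0)}{24}\Bigr\}\cdot\frac{K^{-m}}{H_\Pi(v_0)}\cdot\mathbf 1[\Pi\setminus\{x_1,\dots,x_m\}\text{ is safe}].$$

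When the indicator equals $1$, Property 4 gives $H_\Pi(v_0)\le24$. The expression is therefore $K^{-m}/24$ times the indicator. Summing over the points and applying (8) gives $K^{-m}\lambda_1\cdots\lambda_m\,\sigma(s,g)/24$. Since $g(v_m)=1$, the product of the $\lambda_a$ is $K^m/g(v_0)$. The argument includes the case $m=0$. □

### 4.5. Theoretical analysis of the procedure

**Theorem 2 (Soundness and complexity).** For every instance of the problem of Section 3.2, Algorithm 1 returns a pattern with law exactly $\pi$, in expected time $O(\|\mathcal S\|M^2\log\|\mathcal S\|)$.

*Proof.* Call one pass through the algorithm a trial. Trials are independent and identically distributed.

Condition on the guides of a trial that has not aborted. Let $W=\sum_{s,\ell}f(\ell)g_s(|s|,\ell)$ and $\sigma_s=\sigma(s,g_s)$. By Property 5, a pattern $t$ of norm $\ell\le M$ is returned with probability

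$$\sum_{s:\,t\sqsubseteq s}\frac{f(\ell)g_s(|s|,\ell)}{W}\cdot\frac{\sigma_s}{24g_s(|s|,\ell)}\prod_{s'\ne s}\sigma_{s'}=\pi(t)\cdot\frac{Z}{24W}\prod_{s\in\mathcal S}\sigma_s.\tag{9}$$

The factor multiplying $\pi(t)$ does not depend on $t$, and this remains true after averaging over the guides. A successful trial therefore has law $\pi$.

The value of $K$ meets the condition of Property 3 for every sequence, with $\varepsilon=1/2$ and $\delta=1/(4\|\mathcal S\|)$. With probability at least $3/4$, no call aborts and all guides are accurate. In that case $W\le3Z$, and $\prod_s\sigma_s\ge3/4$ by (7). Summing (9) over $t$ shows that a trial succeeds with probability at least $(3/4)^2/72=1/128$.

For each sequence $s$, a trial builds one guide and generates at most one further pool. Any guide used for this pool is admissible, and it is inaccurate with probability at most $\delta\le1/|s|$. By Properties 2 and 3, these operations take expected time $O(KM\|s\|)$. Drawing the path and recomputing (3) cost no more than generating the lists, and choosing $(s,\ell)$ costs $O(\|\mathcal S\|)$. A trial thus takes expected time $O(KM\|\mathcal S\|)$. Wald's identity completes the proof. □

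Theorem 2 reads the whole dataset for every pattern. Line 5 does so only to equalize the factors $\sigma_s$. With accurate guides, we can instead cancel $\sigma_s$ within the chosen sequence.

We use Huber's Bernoulli factory [17]. Given $C>1$, $\eta\in(0,1)$ and a coin of unknown bias $p\le(1-\eta)/C$, it produces a flip of bias exactly $Cp$ using at most $9.5C/\eta$ input flips on average.

**Theorem 3 (Repeated draws).** Let $0<\delta\le1/2$. For the problem of Section 3.2, there is a preprocessing of expected time $O(\|\mathcal S\|M^2\log(\|\mathcal S\|/\delta))$ that succeeds with probability at least $1-\delta$. Given any successful outcome, arbitrarily many independent patterns with law exactly $\pi$ can be drawn, each in expected time $O(\log|\mathcal S|+NM^2\log N)$.

*Proof.* Build the guides using Property 3(b), with $\varepsilon=1/2$ and failure probability $\delta/\|\mathcal S\|$ per sequence. Success means that no call aborts and all guides are accurate. Store the guides, and store the weights $f(\ell)g_s(|s|,\ell)$ in a balanced tree of partial sums.

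For the draws, use $K=\lceil864M\ln(16N^2)\rceil$. By (7), $p_s=1-\sigma_s\le1/4$. Testing a fresh pool gives a coin of bias $p_s$, and the factory with $C=2$ and $\eta=1/2$ gives a coin of bias $2p_s$. Draw $j\ge0$ with probability $2^{-j-1}$ and flip the latter coin $j$ times. All these flips succeed with probability

$$\sum_{j\ge0}2^{-j-1}(2p_s)^j=\frac1{2\sigma_s}.$$

This test uses $O(1)$ pools on average.

A trial now consists of lines 3 and 4 of Algorithm 1, followed by this test for the chosen sequence. By Property 5, it returns $t$ with probability $\pi(t)Z/(48W)$. It is therefore exact, and it succeeds with probability at least $1/144$. Its expected time is $O(\log(2|\mathcal S|M)+KMN)$. □

If the exact counts of [4] are affordable, rounding them up to powers of two gives accurate guides. The drawing bound of Theorem 3 then holds with no failure event, however large $\mu$ is.

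## 5. Discussion and Extensions

### 5.1. Two limits

Unions of power sets already underlie the formula of [5]. For completeness, we show how they make exact weights hard to compute.

**Property 6 (Exact counting).** Computing $\Phi(s)$ is #P-hard under polynomial-time Turing reductions.

*Proof.* Counting the vertex covers of a graph is #P-complete [18]. Take a graph with vertex set $V$, where $|V|=m\ge3$, and with $p\ge1$ edges. Let $X_j$ be the complement in $V$ of the $j$th edge. A subset of $V$ fails to be a cover exactly when it lies in some $X_j$.

Let $s=\langle Q_1X_1\dots Q_pX_p\rangle$, where the $Q_j$ are disjoint sets of $m$ new items. Let $a_j$ count the nonempty subsets of $V$ whose last containing itemset is $X_j$, and put $\psi_j=\Phi(s^{2j-1})$. Splitting subsequences by their last itemset gives

$$\Phi(s)=1+(2^m-1)\sum_j\Phi(s^{2j-2})+\sum_ja_j\psi_j.$$

The counts of the prefixes thus determine the last sum. We have $\psi_j=2^m\Phi(s^{2j-2})\ge2^m\psi_{j-1}$ for $j\ge2$, and $\sum_ja_j<2^m$. Hence $\sum_{k<j}a_k\psi_k<\psi_j$, and successive integer divisions recover $a_p,\dots,a_1$. The number of covers is $2^m-1-\sum_ja_j$. □

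The same itemsets limit sampling by the discriminativity of [4, Section 6.2]. This measure multiplies the utility by the number of positive sequences containing the pattern and by the number of negative sequences not containing it.

Take one positive sequence $\langle V\rangle$, one negative sequence $\langle X_1\dots X_p\rangle$, and the constraint that the norm is at most $M$. The patterns of positive weight are exactly the vertex covers of size at most $M$. A sampler with polynomial expected time on all instances of positive total weight, with $M$ part of the input, would therefore imply NP = RP.

### 5.2. Common subsequences and powers of the frequency

The squared frequency calls for the common subsequences of two sequences. The formula for counting them in [4, Theorem 2] is again exponential in the overlap parameters. Our method also removes this dependence.

**Theorem 4 (Powers of the frequency).** Fix an integer $q\ge1$. Under the assumptions of Section 3.2, a pattern can be drawn with probability exactly proportional to $\mathit{freq}(t)^qf(\|t\|)$ in expected time $O(\|\mathcal S\|^qM^2\log\|\mathcal S\|)$. Theorem 1 also holds for the common subsequences of nonempty sequences $s_1,\dots,s_q$, with $\prod_a\|s_a\|$ in place of $\|s\|$.

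*Proof.* Write $X^a_j$ for the itemsets of $s_a$. Positions become vectors $\mathbf i$, ordered coordinatewise and processed lexicographically. Let $\mathbf 1_a$ be the $a$th unit vector, let $\mathbf 1$ be the all-ones vector, and put $X_{\mathbf i}=\bigcap_aX^a_{i_a}$.

*States.* Let $F(\mathbf i,r)$ count the common subsequences of norm $r$ of the prefixes $s_a^{i_a}$. The states are the pairs with $r\le M$ and $F(\mathbf i,r)>0$. Deleting an item preserves a common subsequence, so $F(\mathbf i,r)>0$ exactly when $r$ is at most the largest common norm $\rho(\mathbf i)$. This norm is zero if a coordinate is zero. Otherwise it is computed from

$$\rho(\mathbf i)=\max\Bigl\{\rho(\mathbf i-\mathbf 1)+|X_{\mathbf i}|,\ \max_a\rho(\mathbf i-\mathbf 1_a)\Bigr\}.$$

*Arcs.* An arc is a triple $e=(r,\mathbf j,Y)$ such that $\emptyset\ne Y\subseteq X_{\mathbf j}$ and $e^-=(\mathbf j-\mathbf 1,r-|Y|)$ is a state. It belongs to $A(\mathbf i,r)$ if, for every $a$, the index $j_a$ is the last one at most $i_a$ with $Y\subseteq X^a_{j_a}$. The proof of Property 1 applies in each coordinate.

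*Sweeps.* Guides must now be nondecreasing in each coordinate. In Algorithm 2 we replace $g(i-1,r)$ by $\max_ag(\mathbf i-\mathbf 1_a,r)$. New points, those with $\mathbf j=\mathbf i$, are generated as before.

Consider an arc with $\mathbf j\le\mathbf i$ and $\mathbf j\ne\mathbf i$, and let $a$ be the first coordinate with $j_a<i_a$. It belongs to $A(\mathbf i,r)$ if and only if it belongs to $A(\mathbf i-\mathbf 1_a,r)$ and $Y\not\subseteq X^a_{i_a}$. As thresholds are nondecreasing, the old points are obtained, without duplication, by filtering at most $q$ earlier lists. Each point keeps its stored limit throughout. The cost per point is $O(\sum_a|X^a_{i_a}|)$, and these costs sum over all positions to $O(\prod_a\|s_a\|)$.

*Conclusion.* Put $n=\prod_a|s_a|$, so that there are at most $nM$ states of positive level. The proofs of Properties 2–5 use only the path decomposition, this bound, the monotonicity of $F$ and $g$, and the sweep. They therefore hold with $\prod_a\|s_a\|$ in place of $\|s\|$, which proves the counting claim.

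For sampling, run Algorithm 1 on all ordered $q$-tuples of members of $\mathcal S$, with $\|\mathcal S\|^q$ in place of $\|\mathcal S\|$. In line 3, $\ell$ ranges over the levels of the states at the final position of the tuple. A pattern $t$ is common to exactly $\mathit{freq}(t)^q$ tuples, and the products $\prod_a\|s_a\|$ sum to $\|\mathcal S\|^q$. The proof of Theorem 2 then applies. □

## 6. Conclusion

Sequential patterns can be sampled exactly without exponential preprocessing or exponentially many rejections. For every nonnegative norm-based utility that vanishes above $M$, one pattern costs $O(\|\mathcal S\|M^2\log\|\mathcal S\|)$ expected arithmetic operations, whatever the overlaps and repetitions in the data.

These are worst-case results. The constants are large, we report no experiments, and NUSSampling may well be faster when $P$ and $\mu$ are small. We leave two questions. Can the factor $M^2$ be lowered to $M$? Can the bounds of Theorem 3 be reached with a preprocessing that never fails?
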